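# On the gap between uniqueness and stability of dictionaries for sparse representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Garfinkle and Hillar guarantees that noisy $k$-sparse data determine their dictionary stably when the supports form a regular hypergraph with the singleton intersection property. We determine how far regularity can be relaxed. Without noise it can be dropped. With noise, the ratio of largest to smallest degree can be allowed to reach $1+\Theta(1/k)$ and no more. A ratio of $1+1/(2k)$ always suffices. At $1+2/(k-6)$ the guarantee can fail at every positive noise level, even under the spark condition and with any amount of data. When the degrees are unrestricted, data whose exact dictionary is unique and has $m$ atoms can be fitted to any accuracy, at the same sparsity, with at most $4km^{1/k}$ atoms. This is optimal up to an absolute constant.

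## I. Introduction

Sparse coding explains a collection of signals by a dictionary of $m$ waveforms, or atoms, of which each signal uses at most $k$. Ever since dictionaries fitted to natural images were found to resemble receptive fields in visual cortex [1], learned atoms have been read as features of the source of the data. That reading presumes that all dictionaries fitting the data well have nearly the same atoms.

For exact data containing every possible support, uniqueness was established in [2], [3]. Garfinkle and Hillar [4] extended it to noisy data and small families of supports, assuming nothing about the competing dictionary except a bound on its size. They place two conditions on the family. Each atom must be the only one common to the supports that contain it, and the family must be *regular*, with all atoms lying in equally many supports. They leave open which conditions on the supports are necessary.

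Regularity is the more doubtful of the two. Natural features occur at very different rates, and later work suggests that the hypothesis might be removable. The intersection condition appears without it in exact identifiability theorems for invertible models [5], [6]. Peng, Kleinberg and Garg [7] prove approximate recovery with unequal atom frequencies, although they require a lower restricted isometry bound on the learned dictionary. The counterexamples to identifiability in [8], [9] are exact ambiguities, caused by codes that are too few or too special.

Here we show that regularity is irrelevant to uniqueness, but that the stability theorem survives only a slight relaxation of it. More precisely, let $2\le k<m$, let $A\in\mathbb R^{n\times m}$ have columns $A_j$, and let $x_1,\dots,x_N\in\mathbb R^m$ be $k$-sparse codes.

**Problem 1.** Given $\varepsilon\ge0$, find an $n\times\bar m$ matrix $B$ with $\bar m\le m$, and $k$-sparse vectors $\bar x_i$, such that $\|Ax_i-B\bar x_i\|_2\le\varepsilon$ for all $i$.

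**Definition 1.** The data *determine $A$ stably* if there are $\varepsilon_0,C>0$ such that every solution to Prob. 1 with $\varepsilon<\varepsilon_0$ has $\bar m=m$ and
$$\|A_j-(BPD)_j\|_2\le C\varepsilon\quad\text{for all }j,\tag{1}$$
for some permutation matrix $P$ and invertible diagonal matrix $D$.

A small example shows what can go wrong. In $\mathbb R^6$, take the eight atoms $a=e_5$, $b=e_6$ and $e_i-e_j$ for $1\le i<j\le4$. Let the supports pair each of $a,b$ with each difference. Every hypothesis for dictionary recovery in [4] holds except regularity. Now let $B$ have the eight columns $a+te_i$ and $b+te_i$. Then
$$(\alpha+\beta/t)(a+te_i)-(\beta/t)(a+te_j)=\alpha a+\beta(e_i-e_j)+t\alpha e_i,$$
and likewise for $b$. So $B$ fits the data with error $O(t)$, although none of its columns resembles any of the six differences.

Difference quotients of this kind are familiar from the border rank of tensors [10], and sets of matrix products with fixed sparsity patterns are known not to be closed in general [11]. The concern there is that a best fit may not exist. In our examples an exact fit exists and is unique, and the question is which families of supports allow a distant dictionary to approach it.

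Section II states the results and Sec. III proves them. Two lemmas are deferred to the Appendix. Section IV discusses consequences and open questions.

## II. Results

We use the terminology of [4]. Let $\mathcal H\subseteq\binom{[m]}k$ be a hypergraph with $\bigcup\mathcal H=[m]$. The *star* $\sigma(i)$ consists of the members of $\mathcal H$ containing $i$, and its size is the *degree* of $i$. The hypergraph has the *singleton intersection property* (SIP) if $\bigcap\sigma(i)=\{i\}$ for all $i$.

Write $\mathbb R^S$ for the vectors supported in $S$, and $\mathcal A_S$ and $\mathcal B_T$ for the spans of the indicated columns of $A$ and $B$. The *spark condition* says that any $2k$ or fewer columns of $A$ are independent. Dictionary recovery in [4] uses the weaker condition written there as $L_{2\mathcal H}(A)>0$:
$$\text{the columns indexed by }S\cup S'\text{ are independent, for all }S,S'\in\mathcal H.\tag{2}$$

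Call $(A,\mathcal H)$ *admissible* if (2) and the SIP hold. Call the codes *rich* if, for each $S\in\mathcal H$, they include more than $(k-1)\binom mk$ vectors in $\mathbb R^S$, any $k$ of which are independent. For $\bar m\le m$, the dictionary recovery theorem [4, Thm. 1] says that rich codes determine $A$ stably whenever $(A,\mathcal H)$ is admissible and $\mathcal H$ is regular.

**Definition 2.** Given weights $\omega_S\ge0$ on $\mathcal H$, put $\omega(\mathcal G)=\sum_{S\in\mathcal G}\omega_S$. The *imbalance* of $\mathcal H$ is
$$\kappa(\mathcal H)=\min_\omega\ \frac{\max_i\omega(\sigma(i))}{\min_i\omega(\sigma(i))},$$
where $\omega$ ranges over weights making the denominator positive.

Unit weights show that $\kappa$ is at most the ratio of largest to smallest degree.

**Definition 3.** A *limit dictionary* of size $\bar m$ for $(A,\mathcal H)$ is a sequence of $n\times\bar m$ matrices $B^{(\nu)}$ and a map $\pi:\mathcal H\to\binom{[\bar m]}k$ such that $\mathcal B^{(\nu)}_{\pi(S)}\to\mathcal A_S$ in the Grassmannian of $k$-planes, for every $S\in\mathcal H$.

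Suppose all codes are supported in members of $\mathcal H$. By orthogonal projection, a limit dictionary of size $\bar m\le m$ solves Prob. 1 for every $\varepsilon>0$, however many codes there are. If $\bar m<m$, the data therefore do not determine $A$ stably. Appending zero columns also contradicts stability in the sense of [4, Def. 1], because $m$ pairwise independent atoms cannot all be arbitrarily close to fewer than $m$ lines.

Our main result locates the tolerable imbalance.

**Theorem 1.**

**Stability:** *If $(A,\mathcal H)$ is admissible and $\kappa(\mathcal H)\le1+\frac1{2k}$, then rich codes determine $A$ stably.*

**Instability:** *For every $k\ge7$ there is an admissible pair $(A,\mathcal H)$ such that $A$ satisfies the spark condition,*
$$\frac{\max_i|\sigma(i)|}{\min_i|\sigma(i)|}\le1+\frac2{k-6},$$
*and $(A,\mathcal H)$ has a limit dictionary of size less than $m$.*

Thus "regular" in [4, Thm. 1 and Cor. 1] cannot be replaced by "regular to within one percent", or any other fixed percentage. The first part also covers some hypergraphs with very unequal degrees. For instance, $\kappa=1$ whenever $\mathcal H$ contains a partition of $[m]$.

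The instability is not caused by a second exact solution.

**Theorem 2.** *Assume (2), and let the codes be rich and supported in members of $\mathcal H$. Then $\mathcal H$ has the SIP if and only if every solution to Prob. 1 with $\varepsilon=0$ has $\bar m=m$ and $A=BPD$ for some $P$ and $D$.*

We next determine how far the conclusion $\bar m\ge m$ of [4] can fail when regularity is simply deleted.

**Theorem 3.** *Let $2\le k<m$.*

*(a) Every limit dictionary for an admissible pair with $m$ atoms has size at least $\frac14km^{1/k}$.*

*(b) Some admissible pair with $m$ atoms has a limit dictionary of size at most $4km^{1/k}$.*

*(c) Some admissible pair with $m$ atoms satisfies the spark condition and has a limit dictionary of size $O(km^{1/\theta})$, where $\theta=k-1+\frac1{2k}$ and the implied constant is absolute.*

Since $\theta>1$, part (c) shows that some restriction on the imbalance is needed for every $k\ge2$. Taking $k$ logarithmic and applying Thm. 2 gives an exponential gap.

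**Corollary 1.** *For $m\ge3$ and $k=\lceil\log_2m\rceil$, there are data, generated by a matrix satisfying the spark condition, whose exact $k$-sparse representation requires $m$ atoms and is unique at that size. Yet $O(\log m)$ atoms represent these data $k$-sparsely to within any positive error.*

## III. Proofs

Condition (2) implies that a vector lying in several spaces $\mathcal A_S$ has the same coefficient vector over each of them. Hence
$$\bigcap_{S\in\mathcal G}\mathcal A_S=\mathcal A_{\bigcap\mathcal G}\qquad(\emptyset\ne\mathcal G\subseteq\mathcal H).\tag{3}$$
It also implies that the atoms are pairwise independent and that the spaces $\mathcal A_S$ are distinct.

Let $d(U,V)$ be the largest distance from a unit vector of $U$ to $V$. If $d(U,V)<1$, then $\dim U\le\dim V$. For subspaces of equal dimension, $d$ is the sine of the largest principal angle, and so is symmetric. The passage from samples to subspaces is the pigeonhole argument of [3], [4].

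**Lemma 1.** *Assume (2) and fix rich codes. There is $C_0>0$ such that every solution to Prob. 1 with $C_0\varepsilon<1$ admits a map $\pi:\mathcal H\to\binom{[\bar m]}k$ with $d(\mathcal A_S,\mathcal B_{\pi(S)})\le C_0\varepsilon$ for all $S$.*

*Proof.* Append zero columns so that $B$ has $m$ columns. For each $S$, some $k$ of the codes in general position on $S$ have their $\bar x_i$ supported in a common $k$-set $\pi(S)$. The corresponding $Ax_i$ form a basis of $\mathcal A_S$.

Only finitely many bases arise this way, so the coordinates of a unit vector in any of them have $\ell_1$ norm at most some $C_0$. Replacing each $Ax_i$ by $B\bar x_i$ gives the inequality. It forces $\dim\mathcal B_{\pi(S)}=k$, so no appended column is used. ∎

*Proof of Thm. 2.* Assume the SIP. By Lem. 1, an exact solution has $\mathcal B_{\pi(S)}=\mathcal A_S$ for all $S$. By (3), each column used by $\pi$ can be written $B_j=Ay_j$, where $y_j\in\mathbb R^S$ whenever $j\in\pi(S)$. The $y_j$ with $j\in\pi(S)$ then form a basis of $\mathbb R^S$.

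Consequently the $y_j$ span $\mathbb R^m$. So $\bar m=m$ and they form a basis. The line $\mathbb Re_i=\bigcap_{S\in\sigma(i)}\mathbb R^S$ is an intersection of spans of subsets of this basis, so it is spanned by a single $y_j$. Thus $A=BPD$.

Conversely, suppose $i'\ne i$ lies in $\bigcap\sigma(i)$. Replacing $A_i$ by $A_i+A_{i'}$ preserves every $\mathcal A_S$ and leaves no column parallel to $A_i$. ∎

This argument does not pass to limits, since independent columns can converge to dependent ones. The following lemma, proved in the Appendix, excludes that when the imbalance is small.

**Lemma 2.** *Let $(A,\mathcal H)$ be admissible with $\kappa(\mathcal H)\le1+\frac1{2k}$. Every limit dictionary of size $\bar m\le m$ has $\bar m=m$ and, after its columns are relabeled, $\pi(S)=S$ for all $S$.*

*Proof of Thm. 1 (stability).* There are finitely many pairs $(\bar m,\pi)$ with $\bar m\le m$. For each pair not of the form in Lem. 2,
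$$\inf_B\ \max_S\ d(\mathcal A_S,\mathcal B_{\pi(S)})>0.$$
So for small $\varepsilon$, Lem. 1 gives $\bar m=m$ and, after relabeling, $d(\mathcal B_S,\mathcal A_S)\le C_0\varepsilon$ for all $S$.

By (3) and the SIP, the seminorms $\operatorname{dist}(\cdot,\mathbb RA_j)$ and $\max_{S\in\sigma(j)}\operatorname{dist}(\cdot,\mathcal A_S)$ on $\mathbb R^n$ have the same kernel. The first is therefore at most $C'$ times the second, for some $C'=C'(A,\mathcal H)$. Applying this to $B_j/\|B_j\|_2$ bounds the sine of the angle between $A_j$ and $B_j$ by $C'C_0\varepsilon$. When this is less than one, the projection of $A_j$ onto $\mathbb RB_j$ is nonzero, and it gives the scaling required in (1). ∎

Both constructions below use matrices $B(t)$ with $t\to0$. To check convergence, it suffices to find $k$ vectors in $\mathcal B_{\pi(S)}(t)$ that tend to a basis of $\mathcal A_S$.

*Proof of Thm. 1 (instability).* The idea is to build chains of columns whose sum telescopes to an atom that has no column of its own. Supports that slide along a chain use its atoms almost equally often.

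Put $q=\lfloor k/2\rfloor-2$ and $s=2k$, so that $2q+4\le k$ and $q\ge(k-5)/2$. There are graphs of arbitrarily large girth and average degree [12]. After deleting edges, we obtain a graph $\Gamma$ of girth at least $3k$, with $v$ vertices and exactly $M=2vqs(k-1)$ edges. Set $\delta=qsM$.

*Atoms.* Create $2v$ *target* atoms, and assign $qs$ chains to each. Every chain has its own *hidden* atoms $w_1,\dots,w_{k-1}$, *links* $h_1,\dots,h_{k-2}$, and *pads* $p_1,p_2,p_3$. There are $M$ hidden atoms in all, which we identify with the edges of $\Gamma$. Create one further atom $a$.

*Supports.* List the following sets with the stated multiplicities.

1. For each chain and each integer $i$ with $2-q\le i\le k-1$, take the hidden atoms $w_j$ with $i\le j\le i+q-1$ and the links $h_j$ with $i-1\le j\le i+q-1$, ignoring indices out of range. Include the three pads if $w_1$ is present. List this set $sM$ times.
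2. For each chain, with target $z$, list $\{h_1,\dots,h_{k-2},z\}$ a total of $M$ times.
3. For each hidden atom $w$, list $\{a,w\}$ once.

A set of type 1 has at most $2q+3$ elements, since it has at most $q$ links if it contains $w_1$. So every listed set has fewer than $k$ elements. Complete each copy to size $k$ with new *filler* atoms used in no other copy. The resulting supports are distinct.

Each hidden atom or pad occurs for $q$ values of $i$, and each link for $q+1$ values. The degrees so far are:

| hidden | target | link | pad | $a$ | filler |
|---|---|---|---|---|---|
| $\delta+1$ | $\delta$ | $(q+1)sM+M$ | $\delta$ | $M$ | $1$ |

For each link, pad and filler, and for $a$, perform the following operation $\max(1,\delta-f)$ times, where $f$ is its degree in the table. Create a new grid $[k]^\delta$ of atoms and make all its axis-parallel lines supports. Then add one support consisting of the given atom and $k-1$ points of that grid. This completes $\mathcal H$.

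Grid points have degree $\delta$ or $\delta+1$. All degrees now lie between $\delta$ and $(q+1)sM+M+1$, so their ratio is at most
$$\frac{(q+1)s+2}{qs}\le1+\frac{2(k+1)}{k(k-5)}\le1+\frac2{k-6}.$$

The SIP holds because every atom is the intersection of two supports. For a hidden atom, use supports of types 1 and 3. For a target, use supports of type 2 from different chains. For a grid point, use two lines. For any other atom, use a listed support and one attaching it to a grid.

*The matrix.* We use the same letter for an atom and its column. Assign distinct standard basis vectors to the vertices of $\Gamma$ and to all atoms other than hidden atoms and third pads. Write $u_\alpha$ for the vector of vertex $\alpha$. The hidden atom on edge $\alpha\beta$ is $u_\alpha-u_\beta$, with either orientation. The third pad of each chain is defined by
$$\sum_{j=1}^{k-1}w_j+\sum_{j=1}^{k-2}h_j+p_1+p_2+p_3+z=0.\tag{4}$$

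*The spark condition.* Let $r_\gamma\in\ker A$ be the coefficient vector of (4) for chain $\gamma$. It has $2k+1$ nonzero entries. Given $0\ne x\in\ker A$, write
$$x=\sum_\gamma c_\gamma r_\gamma+y,$$
where $c_\gamma$ is the entry of $x$ at the third pad of $\gamma$. Then $y\in\ker A$ vanishes on third pads, so it is supported on hidden atoms. If $y\ne0$, its support is a set of edges with no vertex of degree one. This set contains a cycle, and so has at least $3k$ elements. There are three cases.

- If two of the $c_\gamma$ are nonzero, then $x$ is nonzero on the $k+1$ links and pads of each of two chains.
- If at most one is nonzero and $y\ne0$, then $x$ is nonzero on at least $3k-(k-1)$ hidden atoms.
- Otherwise $x$ is a nonzero multiple of one $r_\gamma$.

In every case $x$ has more than $2k$ nonzero entries. This proves the spark condition, and hence (2).

*The limit dictionary.* Let $B(t)$ contain every atom that is neither hidden nor a target, and the $v$ columns $a+tu_\alpha$. For each chain, add the $k-1$ columns
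$$g_1=h_1+t(w_1+p_1+p_2+p_3),\qquad g_j=h_j-h_{j-1}+tw_j\quad(2\le j\le k-1),$$
where $h_{k-1}=0$. The number of columns is $m-2v+v<m$.

Fillers are represented by their own columns, as are all atoms of a support that meets a grid. For type 1, replace each $w_j$ by $g_j$ and keep the other atoms. All links and pads occurring in $g_j$ belong to the support, so the span is exactly $\mathcal A_S$ for $t\ne0$.

For type 2, use $g_1,\dots,g_{k-1}$. The first $k-2$ of these tend to a basis of the span of the links, and (4) gives
$$t^{-1}(g_1+\dots+g_{k-1})=-z-(h_1+\dots+h_{k-2}).$$

For type 3, with $w=u_\alpha-u_\beta$, use $a+tu_\alpha$ and $a+tu_\beta$. Their span contains $w$ and a vector tending to $a$. Each support has now been assigned exactly $k$ columns, and all the spans converge as required. ∎

The proof of Thm. 3 extends the introductory example. For a $(k-1)\times\ell$ matrix $G$ and a $k$-set $T\subseteq[\ell]$, let $c_T\in\mathbb R^T$ be the vector of signed maximal minors of $G_T$. Then $Gc_T=0$.

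**Lemma 3.** *Let $\ell=\lceil8k(32km)^{1/\theta}\rceil$. There are a $(k-1)\times\ell$ matrix $G$ with all maximal minors nonzero and a family of $m$ sets $T\in\binom{[\ell]}k$ such that any $2k$ or fewer of their vectors $c_T$ are independent.*

*Proof of Thm. 3.* For (a), the map $\pi$ is injective because the spaces $\mathcal A_S$ are distinct. Therefore
$$m/k\le|\mathcal H|\le\binom{\bar m}k\le(e\bar m/k)^k.$$
The bound follows from $ek^{1/k}<4$.

For (b) and (c), if $m<2k$ take $A=B=I$ and $\mathcal H=\binom{[m]}k$. Otherwise, choose a $(k-1)\times\ell$ matrix $G$ with all maximal minors nonzero, and a family $\mathcal F\subseteq\binom{[\ell]}k$ of size $m-2k+2$. For (b), take $\ell=\lceil km^{1/k}\rceil$, which suffices because $\binom\ell k\ge(\ell/k)^k\ge m$. For (c), take $\ell$, $G$ and a subfamily from Lem. 3.

Work in $\mathbb R^\ell\oplus\mathbb R^{k-1}\oplus\mathbb R^{k-1}$. The atoms are the vectors $c_T$ for $T\in\mathcal F$, in the first summand, and the standard bases $H_1,H_2$ of the other two. The supports are all sets $H_\alpha\cup\{c_T\}$ and all $k$-subsets of $H_1\cup H_2$.

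The two supports containing $c_T$ meet only there. For $k\ge3$, the $k$-subsets of $H_1\cup H_2$ give the SIP at the remaining atoms. For $k=2$, intersect $H_\alpha\cup\{c_T\}$ with $H_1\cup H_2$.

Each $c_T$ has support exactly $T$, so any two are independent. A union of two supports contains at most two of them, which proves (2). In case (c), Lem. 3 gives the spark condition.

Let $B(t)$ consist of $H_1\cup H_2$ and the columns
$$b_{\alpha,j}=G_j^{(\alpha)}+te_j\qquad(\alpha=1,2;\ j\in[\ell]),$$
where $G_j^{(\alpha)}$ is column $j$ of $G$ placed in the span of $H_\alpha$. Subsets of $H_1\cup H_2$ represent themselves. To $H_\alpha\cup\{c_T\}$ assign the columns $b_{\alpha,j}$ with $j\in T$. Any $k-1$ of these tend to a basis of the span of $H_\alpha$, and
$$t^{-1}\sum_{j\in T}(c_T)_j\,b_{\alpha,j}=c_T.$$

This is a limit dictionary of size $2\ell+2k-2$. In case (b) the size is at most $4km^{1/k}$. In case (c) it is $O(km^{1/\theta})$, since $(32k)^{1/\theta}\le64$. ∎

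## IV. Discussion

The two hypotheses on supports in [4] do different work. The SIP is exactly the condition for uniqueness. Regularity prevents the columns of a competing dictionary from becoming nearly dependent and encoding other atoms in their differences. As a condition on the ratio of degrees, it can be relaxed by an amount of order $1/k$ and no further.

The competing codes in our examples diverge as $\varepsilon\to0$. This is unavoidable. If both columns and codes stayed bounded, a subsequence would converge to an exact solution, and Thm. 2 would identify it. The examples thus show that a guarantee for arbitrary SIP hypergraphs must constrain the learned model in some way, for instance by bounding its coefficients or by the lower isometry bound of [7]. A small residual, the correct sparsity and a unique exact solution are not enough.

Our dictionaries satisfy special linear relations. At any fixed positive tolerance, however, the same competitor fits the data generated from the same codes by every sufficiently close dictionary. The failure then occupies an open set.

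Several questions remain. The constants in Thm. 1 differ asymptotically by a factor of four, and we have not determined the correct one. Under the spark condition, the optimal exponent of $m$ in Thm. 3 lies between $1/k$ and $1/\theta$. Finally, our stability result obtains $\varepsilon_0$ by compactness and assumes $\bar m\le m$, whereas [4] gives explicit constants and allows some excess columns. It would be useful to have both features for irregular supports.

## V. Appendix

The third step below refines the incidence count in [4, Lem. 4]. The fourth uses the semicontinuity of spaces of endomorphisms, a standard device in the study of degenerations (see [13]).

*Proof of Lem. 2.* Put $\eta=1/(2k+1)$. Choose and scale weights so that
$$1-\eta\le\omega(\sigma(i))\le1\quad\text{for all }i.$$

*Step 1: limits of subsets.* For $T\subseteq[\bar m]$, let $\tau(T)=\{S\in\mathcal H:T\subseteq\pi(S)\}$, and call $T$ a *face* if $\tau(T)\ne\emptyset$. A face has at most $k$ elements and indexes independent columns.

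Pass to a subsequence along which $\mathcal B_T^{(\nu)}$ converges for every face $T$. The limit has dimension $|T|$ and lies in $\mathcal A_S$ for each $S\in\tau(T)$. By (3), it equals $AW_T$ for a unique subspace
$$W_T\subseteq\mathbb R^{\bigcap\tau(T)},\qquad\dim W_T=|T|.$$
If $T'\subseteq T\subseteq\pi(S)$, then $W_{T'}\subseteq W_T$, since $A$ is injective on $\mathbb R^S$. Let $U(T)$ be the union of the supports of the vectors in $W_T$. Then
$$i\in U(T)\implies\tau(T)\subseteq\sigma(i).\tag{5}$$

*Step 2: grouping columns.* Let $J$ be the set of columns $j$ with $\omega(\tau(\{j\}))\ge1-\eta$. Starting from singletons, we maintain a partition of $J$ into faces $T$ satisfying
$$\omega(\tau(T))\ge1-\eta|T|.\tag{6}$$
Suppose two parts $T,T'$ have some $i\in U(T)\cap U(T')$. By (5), both $\tau(T)$ and $\tau(T')$ lie in $\sigma(i)$, which has weight at most one. Hence
$$\omega(\tau(T\cup T'))=\omega(\tau(T)\cap\tau(T'))\ge1-\eta(|T|+|T'|)\ge1-2k\eta>0.$$
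So $T\cup T'$ is again a face satisfying (6), and we merge the two parts. The process ends with faces $T_1,\dots,T_p$ whose sets $U(T_\alpha)$ are disjoint.

*Step 3: counting.* Choose $I_\alpha\subseteq U(T_\alpha)$ of size $|T_\alpha|$ such that coordinate projection onto $I_\alpha$ is injective on $W_{T_\alpha}$. For $S\in\mathcal H$, the space $W_{T_\alpha\cap\pi(S)}$ lies in $W_{T_\alpha}\cap\mathbb R^S$, so it projects injectively into $\mathbb R^{I_\alpha\cap S}$. Thus
$$|T_\alpha\cap\pi(S)|\le|I_\alpha\cap S|.\tag{7}$$
Let $I=\bigcup_\alpha I_\alpha$, so that $|I|=|J|$. Since $|\pi(S)|=|S|$, summing (7) over $\alpha$ gives $|\pi(S)\setminus J|\ge|S\setminus I|$. Multiply by $\omega_S$ and sum over $S$:
$$\sum_{j\in[\bar m]\setminus J}\omega(\tau(\{j\}))\ \ge\sum_{i\in[m]\setminus I}\omega(\sigma(i))\ \ge\ (m-|J|)(1-\eta).$$
The left side has at most $m-|J|$ terms, each strictly less than $1-\eta$. This is impossible unless $|J|=m$.

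It follows that $\bar m=m$ and that the $I_\alpha$ partition $[m]$. Hence $U(T_\alpha)=I_\alpha$ and $W_{T_\alpha}=\mathbb R^{I_\alpha}$. Both sides of (7) now sum to $k$ over $\alpha$, so equality holds throughout, and
$$W_{T_\alpha\cap\pi(S)}=\mathbb R^{I_\alpha\cap S}\quad\text{for all }\alpha\text{ and }S.\tag{8}$$

*Step 4: separating the columns of a group.* Fix $\alpha$. The set $I_\alpha$ lies in a member of $\mathcal H$, so $A_{I_\alpha}$ has a left inverse $R:\mathbb R^n\to\mathbb R^{I_\alpha}$. For large $\nu$, the vectors $RB_j^{(\nu)}$ with $j\in T_\alpha$ form a basis of $\mathbb R^{I_\alpha}$. Moreover, $R\mathcal B_T^{(\nu)}\to W_T$ for every $T\subseteq T_\alpha$.

Let $\mathcal E_\nu$ be the space of operators that are diagonal in this basis. It has dimension $|I_\alpha|$. Along a subsequence it converges to a space $\mathcal E$ of operators of the same dimension.

Operators in $\mathcal E_\nu$ preserve each $R\mathcal B_T^{(\nu)}$, so those in $\mathcal E$ preserve every subspace in (8). Intersecting over $S\in\sigma(i)$ and using the SIP, we see that they preserve $\mathbb Re_i$ for each $i\in I_\alpha$. By dimension, $\mathcal E$ is the space of all diagonal matrices.

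We may therefore choose $E_\nu\in\mathcal E_\nu$ converging to a diagonal matrix with distinct entries. For large $\nu$, the eigenvalues of $E_\nu$ are simple, so its eigenlines are exactly the lines $\mathbb R\,RB_j^{(\nu)}$. They converge to the distinct coordinate axes.

Doing this for every $\alpha$ and relabeling the columns gives $W_{\{j\}}=\mathbb Re_j$ for all $j$. By (5), $j\in\pi(S)$ implies $j\in S$. Hence $\pi(S)=S$. ∎

The last lemma combines the deletion argument of [14] with Crapo's criterion for independence of circuits of a generic configuration (see [15]). We prove both in the form needed.

*Proof of Lem. 3.* We first find a family of $m$ sets in $\binom{[\ell]}k$ such that
$$\text{any }g\text{ of them cover at least }g+k-1\text{ points, for }1\le g\le2k.\tag{9}$$
Select each $k$-set independently with probability $p=\frac12\,8^{-k}\ell^{-1+1/(2k)}$. Condition (9) is automatic for $g\le2$.

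A violating family of $g\ge3$ sets that includes $T$ lies within $T$ and $g-2$ further points. These points can be chosen in at most $\ell^{g-2}$ ways, and the resulting set has at most $8^k$ subsets. Given that $T$ is selected, the probability that it belongs to a selected violating family is therefore at most
$$\sum_{g=3}^{2k}\ell^{g-2}(8^kp)^{g-1}\le\sum_{g\ge3}2^{1-g}=\frac12.$$
Delete all such $T$. The expected number of sets remaining is at least
$$\frac p2\binom\ell k\ \ge\ \frac{(\ell/8k)^\theta}{32k}\ \ge\ m.$$
So a family satisfying (9) exists.

Fix a subfamily $\mathcal G$ of at most $2k$ sets. For $T\in\mathcal G$, choose $y_T\in\mathbb R^T$, with all the entries algebraically independent. For each fixed $T$, (9) shows that the sets $T'\setminus T$, for $T'\in\mathcal G\setminus\{T\}$, satisfy Hall's condition. They thus have distinct representatives, and the corresponding minor shows that the restrictions of these $y_{T'}$ to $[\ell]\setminus T$ are independent. Consequently the $y_T$ are independent, and their span $Y$ meets $\mathbb R^T$ exactly in $\mathbb Ry_T$.

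Each $\mathbb R^T$ with $T\in\mathcal G$ therefore has a $(k-1)$-dimensional image in $\mathbb R^\ell/Y$. A generic linear map $\mathbb R^\ell/Y\to\mathbb R^{k-1}$ is injective on all these images. Composing it with the quotient map gives a matrix $G$ for which each $G_T$ has rank $k-1$ and kernel $\mathbb Ry_T$. For this $G$, each $c_T$ is a nonzero multiple of $y_T$, so the $c_T$ with $T\in\mathcal G$ are independent.

The entries of $c_T$ are polynomials in $G$, so this independence holds outside a proper algebraic set of matrices. Choose $G$ outside the finitely many such sets, one for each $\mathcal G$, and outside the zero sets of the maximal minors. ∎
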